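# Discrepancy Minimization: Optimal Rates and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Mansour, Mohri and Rostamizadeh (2009) proposed adapting to a target domain by reweighting $m$ source points so as to minimize the discrepancy distance. This paper determines, up to constants, how small that minimum is in the worst case. We consider hypothesis sets with growth function $O(n^d)$, $d\ge2$, a bounded density ratio, and the losses $|y-y'|^q$. For the 0-1 loss and for every $q\ge1/2$, the optimal rate is
$$m^{-\frac12-\frac1{2d}}(\log m)^{1+\frac1{2d}}.$$
For $0<q<1/2$ it is $m^{-1/2-q/d}$. The lower bounds hold for all real weights, even when the target distribution is known. We also determine the worst-case combinatorial discrepancy of $H\Delta H$. Although the growth exponent of this class can be $2d$, its discrepancy exceeds the optimal bound for $H$ only by a logarithmic factor, and that factor is necessary.

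## 1 Introduction

In domain adaptation, labeled examples come from a source distribution $Q$ and performance is measured under a target distribution $P$. Guarantees in this setting contain a term measuring the difference between the two. Ben-David et al. (2007) used the $d_A$ distance for classification. Mansour, Mohri and Rostamizadeh (2009) extended it to general losses through the *discrepancy distance*: the largest change, from one distribution to the other, in the average loss between two hypotheses.

Their bounds led them to an algorithm that reweights the source sample to minimize its discrepancy from an unlabeled target sample. Cortes and Mohri (2014) and Cortes, Mohri and Muñoz Medina (2019) developed the method further. The guarantee for this algorithm depends on the value of the minimum, which Mansour et al. computed for thresholds on a line. We ask how small it is for general hypothesis sets.

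The closest earlier results come from combinatorial discrepancy, where a coloring of $n$ points with imbalance $n\rho(n)$ leads to an $m$-point approximation with error of order $\rho(m)$ (Matoušek, 1999; Karnin and Liberty, 2019). For a set system $H$ with growth function $O(n^d)$, Matoušek, Welzl and Wernisch (1993) obtained imbalance $O(n^{1/2-1/(2d)}(\log n)^{1+1/(2d)})$. Matoušek (1995) removed the logarithm, matching the lower bound of Alexander (1990).

The discrepancy distance, however, involves *pairs* of hypotheses. The class $H\Delta H$ of their disagreement regions can have growth function of order $n^{2d}$, and then Matoušek's theorem gives only $n^{1/2-1/(4d)}$. Bounds through the dual growth function are stable under Boolean operations, but the dual exponent can be much larger than $d$. As far as we know, the polynomial gap between the rates $m^{-1/2-1/(2d)}$ and $m^{-1/2-1/(4d)}$ had not been closed, even for freely chosen points.

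We close this gap, including the logarithmic factor, and give the answer for every loss $L_q(y,y')=|y-y'|^q$. The factor that Matoušek removed for $H$ turns out to be exactly the one needed for $H\Delta H$. For real-valued hypotheses, the power of $m$ changes at $q=1/2$. At $d=1$, our formula for $H\Delta H$ would read $(\log n)^{3/2}$. This is the recently established answer to Tusnády's problem in the plane (Wei, 2026; see Wengiel, 2026, and Lei, 2026, for higher dimensions). Those works concern axis-parallel boxes, and our proofs do not use them.

Section 2 gives the set-up and the tools we cite. Section 3 proves the coloring upper bound, and Section 4 constructs matching examples. Section 5 derives the optimal rates for discrepancy minimization.

## 2 Preliminaries

### 2.1 Set-Up

Fix an integer $d\ge2$ and a real $q>0$. Let $H$ be a set of functions from $X$ to $[0,1]$. We assume that all suprema below are measurable.

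**Definition 1 (Growth Exponent).** $H$ has *growth exponent $d$*, with constant $A$, if for all $n\ge1$ and all $(x_1,t_1),\dots,(x_n,t_n)\in X\times\mathbb R$, the vector $(1_{h(x_i)>t_i})_{i\le n}$ takes at most $An^d$ values as $h$ ranges over $H$.

By Sauer's lemma, this holds with $A=2$ when the pseudo-dimension of $H$ is at most $d$. For binary classes, the pseudo-dimension is the VC-dimension and every $L_q$ is the 0-1 loss.

For a finite signed measure $w$ on $X$, let
$$\|w\|_H=\sup_{h,h'\in H}\Big|\int|h-h'|^q\,dw\Big|.$$
The discrepancy distance is $\mathrm{disc}(P,Q)=\|P-Q\|_H$. Given a source sample $\mathcal S$ and an empirical target distribution $\widehat P$, the algorithm of Mansour et al. solves
$$\mathrm{opt}(\widehat P,\mathcal S)=\min_{Q'}\ \mathrm{disc}(\widehat P,Q'),$$
where $Q'$ ranges over the distributions supported in $\mathcal S$.

For real $m\ge1$, define
$$\rho(m)=\begin{cases}m^{-\frac12-\frac1{2d}}\,(\log_2 2m)^{1+\frac1{2d}}&\text{if }q\ge1/2,\\[2pt] m^{-\frac12-\frac qd}&\text{if }q<1/2.\end{cases}$$
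The letters $c$ and $C$ denote positive constants that depend only on $d,q,A$ and may change from line to line. For $1\le a\le b$,
$$c\,\rho(b)\le\rho(a)\le(b/a)^{3/4}\rho(b).\tag{1}$$

### 2.2 Covering, Coloring and Shattering

For a measure $\omega$ on $X\times[0,1)$ of finite mass $|\omega|$, let $\omega(h,h')$ be the measure of the symmetric difference of the subgraphs $\{(x,t):h(x)>t\}$ and $\{(x,t):h'(x)>t\}$. We use three known results.

**Packing lemma** (Haussler, 1995; Matoušek, 1999, Lemma 5.14). *If $H$ is finite and has growth exponent $d$, then for each $j\ge0$ there is a subset of at most $C2^{jd}$ hypotheses such that every $h\in H$ is within $\omega$-distance $2^{-j}|\omega|$ of one of them.*

The lemma is usually stated for counting measure. The general case follows by approximating the masses of the finitely many atoms by rationals and duplicating points.

**Partial coloring lemma** (Lovett and Meka, 2015). *Let $v_1,\dots,v_M\in\mathbb R^n$ and $\chi_0\in[-1,1]^n$, and let $c_1,\dots,c_M\ge0$ satisfy $\sum_je^{-c_j^2/16}\le n/16$. Then some $\chi\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\langle\chi-\chi_0,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$.*

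This is their statement with the tolerance sent to zero by compactness.

**Entropy theorem** (Mendelson and Vershynin, 2003). *There are absolute constants $K_0,k_0>0$ with the following property. Let $0<a<1$, and let $G$ be a finite set of $[-1,1]$-valued functions that are $a$-separated in $L_2(\mu)$ for a probability measure $\mu$. Then $G$ shatters, at scale $k_0a$, a set of at least $\ln|G|/(K_0\ln(2/a))$ points.*

Here, shattering $X_0$ at scale $s$ means that there are levels $r(x)$ such that, for each $E\subseteq X_0$, some $g\in G$ satisfies $g\ge r+s$ on $E$ and $g\le r$ on $X_0\setminus E$.

## 3 Colorings for Pairs of Hypotheses

Approximating both hypotheses in the same metric doubles the exponent $d$. We instead expand the first hypothesis into increments, and approximate the second in a different metric for each increment. Fine increments are numerous, but they are small and need only a coarse approximation of the second hypothesis. This trade-off is familiar from multilevel range searching (Bentley, 1980).

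**Lemma 1.** *Let $H$ be finite with growth exponent $d$, and let $\omega$ be as above. One can assign to each $h\in H$ a chain $h_0,h_1,\dots$ in $H$, equal to $h$ from some index on, such that:*

- *$h_0$ does not depend on $h$;*
- *$\omega(h_j,h_{j-1})\le2^{1-j}|\omega|$ for $j\ge1$;*
- *the pair $(h_{j-1},h_j)$ takes at most $C2^{jd}$ values.*

**Proof.** Choose $J\ge1$ with $2^{Jd}\ge|H|$ and put $h_j=h$ for $j\ge J$. For $j<J$, fix a cover at scale $2^{-j}|\omega|$ from the packing lemma, using a single hypothesis for $j=0$. Let $h_j$ be the element of this cover nearest to $h_{j+1}$, with a fixed rule for ties. Each element of a chain then determines its predecessor. ∎

Put $\theta=\min(q,1/2)$.

**Lemma 2.** *Let $H$ be finite with growth exponent $d$, and let $\mu$ be a finitely supported distribution. There are sets of functions $W_{ij}$, $i,j\ge0$, with*
$$|W_{ij}|\le C2^{(i+j)d},\qquad\|p\|_{L_2(\mu)}\le C2^{-\theta i-j/2}\quad(p\in W_{ij}),$$
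*such that each $|h-h'|^q$, for $h,h'\in H$, is a finite sum $\sum_{i,j}p_{ij}$ with $p_{ij}\in W_{ij}$.*

**Proof.** Take the chain of $h$ for the product of $\mu$ and Lebesgue measure, so that $\|h_i-h_{i-1}\|_{L_1(\mu)}\le2^{1-i}$. For $y\in[0,1]$, define
$$D_0(x,y)=|h_0(x)-y|^q,\qquad D_i(x,y)=|h_i(x)-y|^q-|h_{i-1}(x)-y|^q\quad(i\ge1),$$
and
$$V_i(x)=\sup_y|D_i(x,y)|+\int_0^1|\partial_yD_i(x,y)|\,dy.$$

For $a,b\in[0,1]$, the function $y\mapsto|a-y|^q-|b-y|^q$ is absolutely continuous. Its absolute value on $[0,1]$ is at most $|a-b|^q$ if $q\le1$, and at most $q|a-b|$ if $q\ge1$. It is monotone on each of the three intervals determined by $a$ and $b$, so its variation is at most six times that bound. Thus $V_i\le C|h_i-h_{i-1}|^\theta$ for $i\ge1$. Also $V_0\le3$. Since $2\theta\le1$, Jensen's inequality gives
$$\mathbb E_\mu V_i^2\le C2^{-2\theta i}.$$

Consider the measure
$$d\omega_i=V_i(x)\,|\partial_yD_i(x,y)|\,dy\,d\mu(x).$$
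Its mass is at most $C2^{-2\theta i}$. The difference $|D_i(x,y)-D_i(x,y')|$ is bounded both by $V_i(x)$ and by the integral of $|\partial_yD_i|$ between $y$ and $y'$. Multiplying these bounds and integrating, we obtain for all $g,g'\in H$
$$\|D_i(\cdot,g(\cdot))-D_i(\cdot,g'(\cdot))\|_{L_2(\mu)}^2\le\omega_i(g,g').\tag{2}$$

Let $h'_{i0},h'_{i1},\dots$ be the chain of $h'$ for $\omega_i$, and set
$$p_{i0}=D_i(\cdot,h'_{i0}),\qquad p_{ij}=D_i(\cdot,h'_{ij})-D_i(\cdot,h'_{i,j-1})\quad(j\ge1).$$
Summing over $j$ and then over $i$ gives $|h-h'|^q$. The norm bounds follow from $|p_{i0}|\le V_i$ and from (2). There are at most $C2^{id}$ choices for $D_i$. Each determines $\omega_i$ and leaves at most $C2^{jd}$ choices for $p_{ij}$. ∎

**Theorem 3.** *Let $H$ have growth exponent $d$. For any points $x_1,\dots,x_n$, not necessarily distinct, there is $\chi\in\{-1,1\}^n$ with*
$$\sup_{h,h'\in H}\Big|\sum_{s=1}^n\chi_s|h(x_s)-h'(x_s)|^q\Big|\le Cn\rho(n).$$

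**Proof.** There are finitely many colorings, so it suffices to treat finite $H$. Apply Lemma 2 to the empirical measure of the points, and call the functions in $W_{ij}$ *pieces*.

If $q\ge1/2$, let $\kappa=1$ and $\Lambda_r=r+1$. Otherwise fix $1<\kappa<1/(2q)$ and let $\Lambda_r=1$. Assign to $W_{ij}$ the level $r=i+\lfloor\kappa j\rfloor$. The number of pieces of level $r$ is at most
$$C2^{dr}\sum_{j\le r}2^{-d(\kappa-1)j}\le C\Lambda_r2^{dr}.$$
In the expansion of any one function $|h-h'|^q$, the Euclidean norms of the pieces of level $r$ add up to at most
$$C\sqrt n\,2^{-\theta r}\sum_{j\le r}2^{(\theta\kappa-1/2)j}\le C\sqrt n\,\Lambda_r2^{-\theta r}.$$

Let $C_1$ be a large constant. If $n<C_1$, any rounding has constant cost. Otherwise, let $\ell$ be the largest integer with $C_1\Lambda_\ell2^{d\ell}\le n$. In the partial coloring lemma, give threshold $0$ to pieces of level at most $\ell$, and threshold $4\sqrt{2ds}$ to pieces of level $\ell+s$. Since $\Lambda_{\ell+s}\le(1+s)\Lambda_\ell$, the sum in that lemma is at most
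$$C\Lambda_\ell2^{d\ell}\sum_{s\ge0}(1+s)2^{ds}e^{-2ds}\le n/16$$
for $C_1$ large enough.

From any starting point, we can therefore make half the coordinates equal to $\pm1$ while changing each signed sum by at most
$$C\sqrt n\sum_{s\ge1}\sqrt s\,\Lambda_{\ell+s}2^{-\theta(\ell+s)}\le C\sqrt n\,\Lambda_\ell2^{-\theta\ell}\le Cn^{\frac12-\frac\theta d}\Lambda_\ell^{1+\frac\theta d}\le Cn\rho(n).$$
The second inequality uses the maximality of $\ell$. Repeat the argument on the coordinates that remain fractional, with a new decomposition each time. By (1), the cost after $t$ halvings is at most $C2^{-t/4}n\rho(n)$, and these costs are summable. ∎

The same argument shows that no fixed Boolean operation raises the power of $n$ in Matoušek's bound.

**Corollary 4.** *Let $H$ be binary with growth exponent $d$, and fix $k\ge1$. On any $n$ points, the class of Boolean combinations of $k$ members of $H$ has combinatorial discrepancy $O\big(n^{1/2-1/(2d)}(\log2n)^{(k-1)(1+1/(2d))}\big)$.*

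**Proof.** Here constants may depend on $k$. After adding the constant $1$ to $H$, it suffices by multilinear expansion to treat products of $k$ hypotheses. Expand the factors one at a time. Given a product $p$ of increments of earlier factors, which takes values in $\{0,\pm1\}$, use the chain of the next factor for the measure $|p|\,d\mu\,dy$. Pieces whose $k$ indices sum to $r$ have norm at most $C2^{-r/2}$, and there are at most $C2^{dr}$ of them for each index tuple. The proof of Theorem 3 now applies with $\theta=1/2$ and $\Lambda_r=(r+1)^{k-1}$. ∎

## 4 Lower Bounds

To rule out better reweighting, we need a lower bound for all signed measures, and not only for colorings.

**Theorem 5.** *For every $N\ge1$, there are a set $X$ of $N$ points and a class $H$ of growth exponent $d$, with $A=4$, such that*
$$\|w\|_H\ge c\,\rho(N)\,\|w\|_1\qquad\text{for all }w\in\mathbb R^X.\tag{3}$$
*If $q\ge1/2$, there is such a class that is binary. If $q\ne1$, there is such a class of pseudo-dimension at most $d$.*

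An inequality of this form passes to subsets of $X$. By (1), it is therefore enough to construct examples with between $N$ and $CN$ points.

### 4.1 Regression, $q<1/2$

The example consists of rounded linear predictors. Let $M=\lceil N^{1/d}\rceil$, $X=\{M,\dots,2M-1\}^d$, and
$$h_u(x)=\frac{\lfloor\langle u,x\rangle\rfloor}{4dM},\qquad u\in[0,2]^d.$$
Each condition $h_u(x)>t$ defines a half-space of parameters $u\in\mathbb R^d$, so the pseudo-dimension is at most $d$.

**Proof of Theorem 5 for $q<1/2$.** For $u\in[0,1]^d$, let $u'=u+e_1/(4M)$, and put $\delta_x=x_1/(4M)\in[1/4,1/2)$. Then
$$|h_{u'}(x)-h_u(x)|^q=(4dM)^{-q}\,\pi_x(\langle u,x\rangle),$$
where $\pi_x$ is the indicator of $[1-\delta_x,1)+\mathbb Z$. The first Fourier coefficient of $\pi_x$ has modulus $\sin(\pi\delta_x)/\pi\ge1/5$.

On the torus $[0,1]^d$, the function $u\mapsto\pi_x(\langle u,x\rangle)$ has frequencies only in $\mathbb Zx$. No point of $X$ is an integer multiple of another. Hence the Fourier coefficient of $\sum_xw(x)\pi_x(\langle u,x\rangle)$ at a frequency $x\in X$ has modulus at least $|w(x)|/5$. Bessel's inequality gives
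$$\|w\|_H\ge\tfrac15(4dM)^{-q}\|w\|_2\ge cM^{-q-d/2}\|w\|_1=c\,\rho(M^d)\|w\|_1.\qquad∎$$

### 4.2 Classification and Regression, $q\ge1/2$

The example consists of linear classifiers on two separate groups of features. Let $\nu$ be the uniform distribution on
$$Z=\{(a,t):a\in\mathbb R^d,\ |a|=1,\ a_1>0,\ |t|\le\sqrt d\},$$
and let $b_u(a,t)=1_{\langle a,u\rangle>t}$ for $u\in[0,1)^d$. These functions, together with the constants $0$ and $1$, have VC-dimension at most $d$. Indeed, on any finite set the constants are given by the same formula with $u=\pm se_1$ and $s$ large.

On points $(z,z')\in Z\times Z$, with measure $\mu=\nu\otimes\nu$, define
$$H_{\rm bin}=\{b_u(z)\}_u\cup\{b_v(z')\}_v,\qquad H_{\rm reg}=\Big\{\frac{b_u(z)}2\Big\}_u\cup\Big\{\frac{1+b_v(z')}2\Big\}_v.$$
The growth function of $H_{\rm bin}$ is at most $4n^d$.

The class $H_{\rm reg}$ has pseudo-dimension at most $d$. No member takes both values $0$ and $1$, so a shattered set cannot use thresholds in both $[0,1/2)$ and $[1/2,1)$. With thresholds in just one of these intervals, the patterns are those of the functions $b_u$ and of one constant.

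In both classes, the loss between the hypotheses indexed by $u$ and $v$ has the form
$$\lambda_0+\lambda_1b_u(z)+\lambda_2b_v(z')+\lambda\,b_u(z)b_v(z').\tag{4}$$
Here $\lambda=-2$ for $H_{\rm bin}$. For $H_{\rm reg}$, $\lambda=2^{1-q}-1$, which is nonzero when $q\ne1$.

We will show that signed averages of these losses approximate all sign combinations of a nearly orthogonal system. The next lemma converts that property into (3). Discrepancy has been related to shattering by convex hulls before, by Mendelson (2011) and by Alon, Gonen, Hazan and Moran (2021).

**Lemma 6.** *For each $C_0\ge1$ there is $c_1\in(0,1)$ with the following property. Let $\phi_1,\dots,\phi_R$ be functions on a probability space, with $\gamma^2=\sum_r\|\phi_r\|_2^2>0$. Assume that $\sum_r\phi_r^2\le C_0\gamma^2$ everywhere and that their Gram matrix has operator norm at most $C_0\gamma^2/R$. Let functions $g_\epsilon$, $\epsilon\in\{-1,1\}^R$, satisfy*
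$$\Big\|g_\epsilon-\sum_r\epsilon_r\phi_r\Big\|_2\le c_1\gamma.$$
*Then there is a set $X_0$ of at least $c_1R$ points such that every $w\in\mathbb R^{X_0}$ satisfies*
$$\max_\epsilon\Big|\sum_xw(x)g_\epsilon(x)\Big|\ge c_1\gamma\|w\|_1.$$

**Proof.** Scale so that $\gamma=1$. Let $f_\epsilon=\sum_r\epsilon_r\phi_r$, and let $T$ denote truncation to $[-1,1]$. For uniform $\epsilon$ and an independent random point $x$, we have $\mathbb Ef_\epsilon(x)^2=1$ and $\mathbb Ef_\epsilon(x)^4\le3C_0$. By the Paley–Zygmund inequality, there is $a\in(0,1)$, depending only on $C_0$, with
$$\mathbb E_\epsilon\langle Tf_\epsilon,f_\epsilon\rangle=\mathbb E\min\big(f_\epsilon(x)^2,|f_\epsilon(x)|\big)\ge3a.$$

Take $c_1\le a$, and let $G$ be a maximal $a$-separated subset of $\{Tg_\epsilon\}$. Every $Tf_\epsilon$ is within $2a$ of $G$, and $\mathbb E\|f_\epsilon\|_2\le1$. Therefore
$$a\le\mathbb E_\epsilon\max_{g\in G}\langle g,f_\epsilon\rangle\le\sqrt{2C_0\ln|G|/R}.$$
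The second inequality holds because each $\langle g,f_\epsilon\rangle$ is a Rademacher sum of variance at most $C_0/R$. Thus $\ln|G|\ge a^2R/(2C_0)$. For $c_1$ small enough, the entropy theorem gives a set $X_0$ of at least $c_1R$ points shattered by $G$ at scale $2c_1$.

Given $w$, choose $\epsilon$ and $\epsilon'$ realizing its sign pattern and the opposite pattern. Then $w(x)(Tg_\epsilon-Tg_{\epsilon'})(x)\ge2c_1|w(x)|$ on $X_0$. Since $T$ is nondecreasing and 1-Lipschitz, the same inequality holds without $T$. Summing over $x$ completes the proof. ∎

Let $\mathcal D_i$ be the set of dyadic subcubes of $[0,1)^d$ of side $2^{-i}$. Let $\eta=1_{[0,1/2)}-1_{[1/2,1)}$ and $\psi(u)=\prod_{k\le d}\eta(u_k)$. For a dyadic cube $I$, let $\psi_I$ be the translated and dilated copy of $\psi$ on $I$, with values $\pm1$ there. Set
$$\phi_I(z)=\int b_u(z)\psi_I(u)\,du.$$
The following estimates are proved in Appendix A.

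**Lemma 7.** *There is $c_0>0$, depending only on $d$, such that:*

1. *$\|\phi_I\|_2^2=c_0\,2^{-(2d+1)i}$ for $I\in\mathcal D_i$;*
2. *$\sum_{I\in\mathcal D_i}\phi_I(z)^2\le C2^{-(d+1)i}$ for all $z$;*
3. *the Gram matrix of the functions $\phi_I/\|\phi_I\|_2$, over all dyadic cubes, has operator norm at most $C$.*

Write $\phi_{IJ}(z,z')=\phi_I(z)\phi_J(z')$. Taking the Kronecker square of the Gram matrix in part 3 gives
$$\Big\|\sum_{I,J}a_{IJ}\phi_{IJ}\Big\|_2^2\le C\sum_{I,J}a_{IJ}^2\|\phi_{IJ}\|_2^2.\tag{5}$$

We now use a Riesz product, following Halász (1981) and Temlyakov's (1995) approach to the small ball inequality of Talagrand (1994). A corresponding logarithmic exponent appears for fractional Brownian sheets in Belinsky and Linde (2002).

**Proof of Theorem 5 for $q\ge1/2$.** Let $H=H_{\rm bin}$, or let $H=H_{\rm reg}$ with $q\ne1$. Fix $\ell\ge0$ and put
$$\mathcal R=\bigcup_{i=0}^\ell\mathcal D_i\times\mathcal D_{\ell-i},\qquad R=|\mathcal R|=(\ell+1)2^{d\ell}.$$
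The functions $\phi_{IJ}$, $(I,J)\in\mathcal R$, have equal norms, and
$$\gamma^2=\sum_{\mathcal R}\|\phi_{IJ}\|_2^2=c_0^2(\ell+1)2^{-(d+1)\ell}\ge c\,\rho(R)^2.\tag{6}$$
By part 2 of Lemma 7 and by (5), they satisfy the assumptions of Lemma 6 with $C_0$ depending only on $d$.

For signs $\epsilon\in\{-1,1\}^{\mathcal R}$ and $0<\tau\le1$, define
$$F_i(u,v)=\sum_{I\in\mathcal D_i,\ J\in\mathcal D_{\ell-i}}\epsilon_{IJ}\psi_I(u)\psi_J(v),\qquad\Psi=\prod_{i=0}^\ell(1+\tau F_i).$$
Since $|F_i|=1$, we have $\Psi\ge0$. Grouping the terms of the product by their smallest and largest indices gives
$$\Psi-1=\tau\sum_iF_i+\tau^2\sum_{i<j}F_iF_j\prod_{i<k<j}(1+\tau F_k).$$

Fix $i<j$ and a cell $I\times J$ with $I\in\mathcal D_j$ and $J\in\mathcal D_{\ell-i}$. On this cell, $F_j=\pm\psi_I(u)$, $F_i=\pm\psi_J(v)$, and each $F_k$ with $i<k<j$ is constant. The $(i,j)$ term of the last sum thus equals $a_{IJ}\psi_I(u)\psi_J(v)$ on the cell, with $|a_{IJ}|\le2^{j-i}$. In particular, $\Psi-1$ integrates to zero in each variable separately. Hence $\iint\Psi=1$ and $\iint|\Psi-1|\le2$.

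Let
$$g_\epsilon(z,z')=\frac1\tau\iint b_u(z)b_v(z')\,(\Psi(u,v)-1)\,du\,dv.$$
Integration against $\Psi-1$ removes the first three terms of (4). Consequently, for every finitely supported $w$,
$$\Big|\sum_xw(x)g_\epsilon(x)\Big|\le\frac2{\tau|\lambda|}\|w\|_H.\tag{7}$$

Different pairs $(i,j)$ involve different pairs $(I,J)$. By (5) and part 1 of Lemma 7,
$$\Big\|g_\epsilon-\sum_{\mathcal R}\epsilon_{IJ}\phi_{IJ}\Big\|_2^2\le C\tau^2\sum_{i<j}4^{j-i}\,2^{-(d+1)(\ell+j-i)}\le C\tau^2\gamma^2,$$
where the sum over $j-i$ converges because $d\ge2$. Choose $\tau$, depending only on $d$, so that the right side is at most $c_1^2\gamma^2$.

Lemma 6, together with (6) and (7), gives at least $c_1R$ points on which $\|w\|_H\ge c\rho(R)\|w\|_1$. Take the least $\ell$ with $c_1R\ge N$, and keep $N$ of these points. Then $N\le R\le CN$, and (1) yields (3). ∎

**Corollary 8.** *Among binary classes of growth exponent $d$ with fixed $A\ge4$, the largest combinatorial discrepancy of $H\Delta H$ on $n\ge2$ points is*
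$$\Theta\big(n^{\frac12-\frac1{2d}}(\log n)^{1+\frac1{2d}}\big).$$

**Proof.** Use Theorem 3, and apply (3) to $w\in\{-1,1\}^X$, both with $q=1$. ∎

**Remark.** The VC-dimension of $H_{\rm bin}$ may exceed $d$. For the class $\{b_u\}\cup\{0\}$, whose VC-dimension is at most $d$, apply Lemma 6 to $g_\epsilon=\sum_{I\in\mathcal D_\ell}\epsilon_I\phi_I$. Here $R=2^{d\ell}$, $\gamma^2=c_0R^{-1-1/d}$ and $|\sum_xw(x)g_\epsilon(x)|\le\|w\|_H$. This gives (3) without the logarithm, a weighted form of Alexander's bound.

## 5 Discrepancy Minimization: Optimal Rates

The algorithm cannot choose its support, so Theorem 3 must be transferred to a random sample. We do this by duality and symmetrization, using the disambiguation argument of Alon, Hanneke, Holzman and Moran (2021). Its proof is recalled in Appendix B. A family of vectors in $\{0,1,*\}^n$ *shatters* a set of indices if it realizes every binary pattern on that set.

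**Lemma 9.** *Suppose that $\mathcal C\subseteq\{0,1,*\}^n$ shatters no set of more than $\alpha n$ indices. Then there is a family $\mathcal E$ of subsets of $\{1,\dots,n\}$, with $\log_2|\mathcal E|\le Cn\alpha^{0.81}$, such that for each $f\in\mathcal C$ some $E\in\mathcal E$ contains $f^{-1}(1)$ and is disjoint from $f^{-1}(0)$.*

We write $P\le BQ$ when $dP/dQ\le B$. Let $\mathcal S\sim Q^m$, and let $\widehat P$ be the empirical distribution of an independent sample of size $n$ from $P$.

**Theorem 10.** *Let $B\ge1$, $m\ge2B$ and $n\ge m/B$.*

1. *For every $H$ of growth exponent $d$ and all $P\le BQ$,*
$$\mathbb E\,\mathrm{opt}(\widehat P,\mathcal S)\le C\rho(m/B).$$
2. *For each of the classes of Theorem 5 with $N=\lceil4m/B\rceil$, there are $P\le BQ$ with*
$$\mathbb E\,\mathrm{opt}(\widehat P,\mathcal S)\ge c\,\rho(m/B),$$
*even if arbitrary real weights are allowed on $\mathcal S$.*

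*Both statements also hold with $P$ in place of $\widehat P$.*

**Proof.** *Lower bound.* Let $P$ be uniform on $X$, and let $Q=P/B+(1-1/B)\delta_{x_0}$ for some $x_0\in X$. The expected number of distinct points in $\mathcal S$ is at most $1+m/B\le N/2$. Every signed measure $Q'$ on $\mathcal S$ satisfies $\|\widehat P-Q'\|_1\ge\widehat P(X\setminus\mathcal S)$, and the right side has expectation at least $1/2$. Now apply (3). The argument for $P$ is identical.

*Upper bound when $P=Q$ and $m=n=k$.* Add the constants $0$ and $1$ to $H$. Let $K$ be the convex hull of the functions $\pm|h-h'|^q$; it contains all constants in $[-1,1]$. The minimax theorem, applied on the finitely many sample points, gives
$$\mathrm{opt}(\widehat P,\mathcal S)=\sup_{g\in K}\Big(\mathbb E_{\widehat P}\,g-\max_{\mathcal S}g\Big).$$
Since $g-\max_{\mathcal S}g\in2K$, this is at most $\int_0^2Y_t\,dt$, where
$$Y_t=\sup\big\{\widehat P(g\ge t):g\in2K,\ g\le0\text{ on }\mathcal S\big\}.$$

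We may generate the two samples by drawing $x_1,\dots,x_{2k}$ and assigning a uniformly random half of the indices to $\mathcal S$. Condition on these $2k$ points. Associate to $g\in2K$ the vector whose $i$th entry is $1$ if $g(x_i)\ge t$, is $0$ if $g(x_i)\le0$, and is $*$ otherwise.

Suppose these vectors shatter $v\ge1$ indices. Color those indices with $\chi$ from Theorem 3, and choose $g,g'\in2K$ realizing $\chi$ and $-\chi$. Then
$$tv\le\sum_i\chi_i\big(g(x_i)-g'(x_i)\big)\le C_2v\rho(v)$$
for a constant $C_2$. Put $t_0=C_2\rho(2k)$. By (1), $v\le2k(t_0/t)^{4/3}$. Lemma 9 therefore provides a family $\mathcal E$ with
$$\log_2|\mathcal E|\le Ck(t_0/t)^{1.08}.$$

If $kY_t\ge j$, some $E\in\mathcal E$ with $|E|\ge j$ avoids the source indices. A fixed $E$ does so with probability at most $2^{-|E|}$. Thus $\Pr(kY_t\ge j)\le|\mathcal E|2^{-j}$, and $\mathbb EY_t\le(\log_2|\mathcal E|+2)/k$. Integrating over $t$,
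$$\mathbb E\,\mathrm{opt}(\widehat P,\mathcal S)\le t_0+C\int_{t_0}^\infty(t_0/t)^{1.08}\,dt+\frac4k\le C\rho(k).$$

*Upper bound in general.* Let $k=\lfloor m/(2B)\rfloor$. For the analysis only, retain each source point $x$ with probability $B^{-1}(dP/dQ)(x)$. Given their number, the retained points are independent with law $P$. At least $k$ are retained, except with probability at most $e^{-m/(8B)}$.

The quantity $\mathrm{opt}$ is at most $1$, does not increase when the source sample grows, and is convex in its first argument. The distribution $\widehat P$ is the average of the empirical distributions of its subsamples of size $k$. Likewise, $P$ is the mean of an empirical distribution of size $k$. In both cases the expectation is at most $C\rho(k)+e^{-m/(8B)}\le C\rho(m/B)$. ∎

**Corollary 11.** *Under the assumptions of part 1, the distribution $\widehat Q'$ returned by discrepancy minimization satisfies*
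$$\mathbb E\,\mathrm{disc}(P,\widehat Q')\le C\big(\rho(m/B)+n^{-1/2}\big).$$

**Proof.** By symmetrization, Lemma 2, and the bound on the maximum of finitely many Rademacher sums,
$$\mathbb E\,\mathrm{disc}(P,\widehat P)\le Cn^{-1/2}\sum_{i,j}2^{-\theta i-j/2}\sqrt{1+i+j}\le Cn^{-1/2}.$$
The result follows from Theorem 10 and the triangle inequality. ∎

When the generalization bound of Mansour et al. is applied to the reweighted sample, its discrepancy term is $\mathrm{disc}(P,\widehat Q')$. With enough unlabeled data, their algorithm reduces this term to $O(\rho(m/B))$ without knowing the density ratio. By part 2 of Theorem 10, no choice of weights improves this order in the worst case. This limits the discrepancy term in the guarantee; it is not a lower bound on the target error of every learner.

## 6 Conclusion

We determined the worst-case rate of discrepancy minimization for every integer growth exponent $d\ge2$, for the 0-1 loss and all $L_q$ losses. For $q\ne1$, which includes the square loss, the rate is already attained by classes of pseudo-dimension at most $d$. For binary classes of VC-dimension at most $d$, our results determine the power of $m$, but leave open whether the logarithm is needed under that stronger assumption. We have not optimized the dependence of the constants on $d$.

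## Appendix A. Proof of Lemma 7

By symmetry under $a\mapsto-a$ and rotation invariance, $\|b_u-b_v\|_{L_2(\nu)}^2$ is a positive constant times $|u-v|$. Write $\widehat F(\xi)=\int F(u)e^{-\mathrm i\langle\xi,u\rangle}du$ and
$$E_\beta(F)=\int_{\mathbb R^d}|\widehat F(\xi)|^2|\xi|^{-\beta}\,d\xi.$$
For bounded $F$ on $[0,1)^d$ with integral zero, the identity $|u|=c\int(1-\cos\langle\xi,u\rangle)|\xi|^{-d-1}d\xi$ gives
$$\Big\|\int b_uF(u)\,du\Big\|_2^2=-\frac12\iint\|b_u-b_v\|_2^2\,F(u)F(v)\,du\,dv=c\,E_{d+1}(F).\tag{8}$$
Part 1 follows, since $E_\beta(\psi_I)=2^{-(d+\beta)i}E_\beta(\psi)$ for $I\in\mathcal D_i$.

For part 2, note that $|\phi_I(z)|\le2^{-di}$. Moreover, $\phi_I(z)=0$ unless the hyperplane defined by $z$ meets the closure of $I$, which happens for at most $C2^{(d-1)i}$ cubes.

For part 3, the zero mean of $\eta$ gives $|\widehat\psi(\xi)|\le|\xi|^d$. The integer translates of $\psi$ are orthonormal, so $\sum_{k\in2\pi\mathbb Z^d}|\widehat\psi(\xi+k)|^2=1$ almost everywhere. At most one term has $|\xi+k|<1$. Hence, for $0\le\beta\le2d$,
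$$\sum_{k\in2\pi\mathbb Z^d}|\widehat\psi(\xi+k)|^2|\xi+k|^{-\beta}\le2\quad\text{almost everywhere}.$$

Let $G_i=\sum_{I\in\mathcal D_i}a_I\psi_I$. After rescaling, $\widehat G_i$ is $\widehat\psi$ times a periodic trigonometric polynomial with coefficients $a_I$. Periodization and Parseval's identity give
$$E_\beta(G_i)\le C2^{-(d+\beta)i}\sum_{I\in\mathcal D_i}a_I^2\qquad(0\le\beta\le2d).$$
Put $s_i^2=2^{-(2d+1)i}\sum_{I\in\mathcal D_i}a_I^2$. Since $d+2\le2d$, the Cauchy–Schwarz inequality gives, for $i\le j$,
$$\Big|\int\widehat G_i\,\overline{\widehat G_j}\,|\xi|^{-d-1}d\xi\Big|\le E_d(G_i)^{1/2}E_{d+2}(G_j)^{1/2}\le C2^{-(j-i)/2}s_is_j.$$
Summing over $i,j$ and using (8), we obtain $\|\sum_Ia_I\phi_I\|_2^2\le C\sum_is_i^2\le C\sum_Ia_I^2\|\phi_I\|_2^2$. ∎

## Appendix B. Proof of Lemma 9

By the binary entropy bound, for every $\beta>0$ an $n$-element set has at most $2^{Cn\beta^{0.9}}$ subsets of size at most $\beta n$. Let $s(\mathcal C)$ count the sets shattered by $\mathcal C$, including the empty set when $\mathcal C$ is nonempty. Then $\log_2s(\mathcal C)\le Cn\alpha^{0.9}$.

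For a subfamily $\mathcal C'$, write $\mathcal C'_{i,b}=\{f\in\mathcal C':f_i=b\}$. We have
$$s(\mathcal C'_{i,0})+s(\mathcal C'_{i,1})\le s(\mathcal C').$$
Indeed, a set shattered by either family on the left omits $i$. If both shatter it, then $\mathcal C'$ also shatters its union with $\{i\}$.

Given $f\in\mathcal C$, start with $\mathcal C'=\mathcal C$ and process $i=1,\dots,n$. Choose $b\in\{0,1\}$ maximizing $s(\mathcal C'_{i,b})$, with a fixed rule for ties. If $f_i=1-b$, output $1-b$ and replace $\mathcal C'$ by $\mathcal C'_{i,1-b}$. Otherwise output $b$ and keep $\mathcal C'$.

The output agrees with $f$ on its binary entries. Each replacement at least halves $s(\mathcal C')$, and $f$ remains in $\mathcal C'$, so there are at most $Cn\alpha^{0.9}$ replacements. Their positions determine the output. A second use of the counting bound shows that there are at most $2^{Cn\alpha^{0.81}}$ outputs. Their supports form $\mathcal E$. ∎

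## References

- Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica* 10.
- Alon, N., Gonen, A., Hazan, E., and Moran, S. (2021). Boosting simple learners. *STOC*.
- Alon, N., Hanneke, S., Holzman, R., and Moran, S. (2021). A theory of PAC learnability of partial concept classes. *FOCS*.
- Belinsky, E., and Linde, W. (2002). Small ball probabilities of fractional Brownian sheets via fractional integration operators. *J. Theoret. Probab.* 15.
- Ben-David, S., Blitzer, J., Crammer, K., and Pereira, F. (2007). Analysis of representations for domain adaptation. *NIPS* 19.
- Bentley, J. L. (1980). Multidimensional divide-and-conquer. *Comm. ACM* 23.
- Cortes, C., and Mohri, M. (2014). Domain adaptation and sample bias correction theory and algorithm for regression. *Theoret. Comput. Sci.* 519.
- Cortes, C., Mohri, M., and Muñoz Medina, A. (2019). Adaptation based on generalized discrepancy. *JMLR* 20.
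- Halász, G. (1981). On Roth's method in the theory of irregularities of point distributions. *Recent Progress in Analytic Number Theory*, vol. 2.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.
- Karnin, Z., and Liberty, E. (2019). Discrepancy, coresets, and sketches in machine learning. *COLT*.
- Lei, Y. (2026). Tusnády's problem and online two-sample thinning. arXiv:2611.08455.
- Lovett, S., and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44.
- Mansour, Y., Mohri, M., and Rostamizadeh, A. (2009). Domain adaptation: Learning bounds and algorithms. *COLT*. arXiv:0902.3430.
- Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.* 13.
- Matoušek, J. (1999). *Geometric Discrepancy*. Springer.
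- Matoušek, J., Welzl, E., and Wernisch, L. (1993). Discrepancy and approximations for bounded VC-dimension. *Combinatorica* 13.
- Mendelson, S. (2011). Discrepancy, chaining and subgaussian processes. *Ann. Probab.* 39.
- Mendelson, S., and Vershynin, R. (2003). Entropy and the combinatorial dimension. *Invent. Math.* 152.
- Talagrand, M. (1994). The small ball problem for the Brownian sheet. *Ann. Probab.* 22.
- Temlyakov, V. N. (1995). An inequality for trigonometric polynomials and its application for estimating the entropy numbers. *J. Complexity* 11.
- Wei, Z. (2026). Tight bounds for Tusnády's problem in the plane. arXiv:2610.08130.
- Wengiel, N. (2026). Resolving Tusnády's problem. arXiv:2611.06998.
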